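# PLANNING IN DIRECTED CONSTRAINT NETWORKS: A CONSISTENCY GAP FOR FINITE LIBRARIES OF MECHANISMS

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed constraint network each variable is produced by one mechanism, and planning (or diagnosis) asks for a run that meets given goals. We determine when local consistency solves this problem on acyclic networks, for every finite library of mechanisms and goal relations over a finite domain. The mechanisms need not be functional. Only two behaviors occur. Either singleton arc consistency decides every network, whatever its depth and width, or there are networks of bounded depth that require a linear level of consistency and resolution proofs of exponential size. No complexity assumption is involved. A companion criterion separates polynomial from NP-complete libraries, and both criteria can be checked in NP. Acyclicity is essential. Once feedback (including self-loops) is allowed among nonfunctional mechanisms, the level of consistency required for $n$ variables can be of order $\sqrt n$, and every problem in NP is polynomial-time Turing equivalent to the consistency problem of some finite library.

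## 1. Introduction

Running a circuit is easy, but finding inputs that produce prescribed outputs can be NP-hard. How hard it is depends on the gates, and not only on the relations they define. Consider, for example, the *priority gate* on the values $\{0,1,\bot\}$, which passes on its first input unless that input is $\bot$, in which case it passes on the second. If this relation may be imposed on arbitrary triples of variables, and values may be prescribed, the resulting problem is NP-complete. If the gates must form an acyclic circuit, simple propagation decides every instance, although the induced width may be arbitrarily large.

Dechter and Pearl [1991] supplied the framework for such comparisons. Their mechanisms are relations that accept every combination of inputs, assembled without cycles and with no output shared by two mechanisms. This discipline makes prediction backtrack-free. For reasoning in other directions they offered adaptive consistency, which is exponential in the induced width. The aim of this paper is to say exactly which mechanisms can be run backward by local propagation, and what the remaining ones cost.

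For undirected networks over a fixed finite language the answers are known. The boundary between P and NP-completeness was found by Bulatov [2017] and Zhuk [2020], and the reach of local consistency by Barto and Kozik [2014] and Kozik [2021]. These theorems do not classify directed networks, because their reductions place constraints wherever they are needed. The closest results on the directed problem concern functional gates of special kinds. Klíma et al. [2007] classified equations with constant right-hand sides over monoids and regular semigroups, and the contrast in complexity displayed by the priority gate is an instance of their results. Idziak and Krzaczkowski [2018] treated multi-output circuits over algebras in congruence modular varieties, with hardness established for a quotient of the algebra. We allow arbitrary finite libraries. Undirected networks are a special case, and the theorems about them are ingredients of our proofs.

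Our method encloses the directed problem between two undirected ones. In the first, a value is a *history*, a bounded record of how an output came about (Section 3). Histories can be constrained freely without giving any variable a second mechanism, so they yield lower bounds. In the second, a value is a *set* within which an output can be kept (Section 4). Sets yield algorithms at every depth. The main work is to show that the two problems always fall on the same side of both boundaries (Theorems 1 and 2).

Section 5 keeps one mechanism per variable but admits feedback. For Boolean functions, a dichotomy for this setting is due to Kosub [2008]. We show that for general mechanisms the consistency gap disappears, and that all degrees of difficulty within NP occur (Theorem 3).

## 2. Definitions and Preliminaries: Libraries, Consistency and Simulations

**Definition 1 (Libraries and Networks):** Let $A$ be a finite domain. A **mechanism** of arity $k\ge0$ assigns a nonempty set $M(a)\subseteq A$ of outputs to each $a\in A^k$. A **library** $\Gamma$ is a finite set of mechanisms together with a finite set of **goal relations** on $A$. A **network** over $\Gamma$ consists of:

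- finitely many variables;
- for each variable $X$, exactly one constraint $X\in M(Y_1,\dots,Y_k)$, where the $Y_i$ are called the parents of $X$;
- any number of goals $T(X_1,\dots,X_k)$.

A variable may be repeated in an argument list. Until Section 5, networks are acyclic, and $\Gamma$ is assumed to contain a mechanism of arity 0. The **depth** of a network is the largest number of variables on a directed path. **PLAN($\Gamma$)** is the problem of deciding whether a network has a solution.

A free input is the mechanism of arity 0 with output set $A$. A goal may express a desired effect or an observed one, so planning and diagnosis are the same problem here. If the free input is the only mechanism, we obtain the ordinary problem CSP($\Delta$) for the language $\Delta$ of goal relations.

**Definition 2 (Local Consistency):** Nonempty sets of values $D_X$ are **arc consistent** if, for every constraint and every variable $X$ in it, each value in $D_X$ extends to an assignment within these sets that satisfies the constraint. An instance **passes the singleton test** if there are nonempty sets $D_X$ such that, for every $X$ and $a\in D_X$, some arc consistent sets $D'_Y\subseteq D_Y$ have $D'_X=\{a\}$.

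A **$k$-strategy** is a nonempty family of assignments, each to at most $k$ variables, such that:

- each member satisfies the constraints whose scopes it covers;
- the family is closed under restriction;
- each member on fewer than $k$ variables extends within the family to any further variable.

The singleton test is singleton arc consistency [Debruyne and Bessière, 1997]. It runs in polynomial time by repeated deletion of values, and every solvable instance passes it. A $k$-strategy exists exactly when enforcing strong $k$-consistency produces no contradiction.

**Definition 3 (Simulation):** A **simulation** of arity $m$ is a map $F$ from $A^m$ to subsets of $A$ with the following two properties. Call $a\in A^k$ a *blend* of $a^1,\dots,a^m\in A^k$ if $a_i\in F(a_i^1,\dots,a_i^m)$ for all $i$.

(i) If $M$ is a mechanism, $b^j\in M(a^j)$ for $j=1,\dots,m$, and $a$ is a blend of $a^1,\dots,a^m$, then $M(a)\cap F(b^1,\dots,b^m)\ne\emptyset$.

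(ii) Every blend of $m$ tuples of a goal relation belongs to that relation.

Thus $m$ solutions can be blended into a new one by a forward pass. The name comes from simulation between programs [Milner, 1971].

**Definition 4 (Conditions W and O):** The **patterns** of lengths 3, 4 and 6 are

$$yxx,\ xyx,\ xxy;\qquad yxxx,\ xyxx,\ xxyx,\ xxxy;\qquad xxyyyx,\ xyxyxy,\ yxxxyy.$$

A library satisfies **W** if it has simulations $F_2,F_3,F_4$, of the indicated arities, such that

$$F_2(x,y)\subseteq F_m(\pi)\tag{1}$$

for $m=3,4$, all patterns $\pi$ of length $m$, and all $x,y\in A$. It satisfies **O** if it has simulations $F_2,F_6$ obeying (1) for $m=6$.

For a library given by tables, both conditions are in NP. Each simulation is a subset of $A^{m+1}$ with $m\le 6$, and Definition 3 involves at most seven rows of a table at a time.

**Example 1:** Take the priority gate $x\circ y$, the free input, and all singletons as goals. Let $F_m$ return the set of its arguments other than $\bot$, or $\{\bot\}$ if there are none. If the $m$ first inputs of a gate are all $\bot$, every run and the blend copy the second input. Otherwise the blend outputs one of the first inputs other than $\bot$, and so does the run from which that input came. Hence $F_m$ is a simulation. It depends only on the set of its arguments, so W holds.

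If gates may share outputs, we can write equations and encode 3-SAT. Represent the two literals of a proposition by $p,q$, subject to $p\circ1=1$, $q\circ0=0$ and $p\circ q=q\circ p$. At most one of them then differs from $\bot$. For a clause, put $z=\ell_1\circ\ell_2\circ\ell_3$ and require $z\circ0=z\circ1$, which says $z\neq\bot$.

We now recall the undirected theory. A *polymorphism* of a language is an operation that preserves its relations coordinatewise. An operation $f$ is *idempotent* if $f(x,\dots,x)=x$, and *cyclic* if it has at least two arguments and is invariant under their cyclic shift. A language satisfies W or O if it has polymorphisms $f_m$ with $f_2(x,y)=f_m(\pi)$ in place of (1). For an algebra we require term operations with these identities.

Every finite language retracts onto a *core*, in which all unary polymorphisms are automorphisms. The *algebra of the language* is the domain of the core with its idempotent polymorphisms. A language satisfies W, satisfies O, or has a cyclic polymorphism of a given arity exactly when its algebra does. Indeed, one composes with the retraction, and with the inverse of the automorphism $x\mapsto f(x,\dots,x)$. A *section* of an algebra is a quotient of a subalgebra.

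**Fact 1** [Barto and Kozik, 2012; Olšák, 2017]**:** For a finite idempotent algebra $C$ the following are equivalent, and are implied by W: $C$ satisfies O; $C$ has a cyclic term; $C$ has a cyclic term of every prime arity greater than $|C|$.

**Fact 2** [Bulatov et al., 2005; Bulatov, 2017; Zhuk, 2020]**:** CSP($\Delta$) is in P if the algebra of the finite language $\Delta$ meets the equivalent conditions of Fact 1. Otherwise it is NP-complete.

**Fact 3** [Szendrei, 1992; Valeriote, 2009; Kozik et al., 2015]**:** A finite idempotent algebra that fails W has a section of one of two kinds. In the first, there are two elements and all operations are projections. In the second, called *affine*, the elements form a nontrivial abelian group, $x-y+z$ is a term operation, and every term operation has the form $\sum_i\rho_i x_i$ with endomorphisms $\rho_i$ that sum to the identity.

**Fact 4** [Barto and Kozik, 2014; Kozik, 2021; Larose and Zádori, 2007; Atserias and Ochremiak, 2019]**:** If a finite language satisfies W, every instance that passes the singleton test has a solution. Otherwise there is $\delta>0$ such that, for infinitely many $n$, some unsolvable instance with $n$ variables has a $\lfloor\delta n\rfloor$-strategy.

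## 3. Recording Histories and Uncovering Hard Networks

**Task 1:** Given a library, find an undirected language whose instances can all be expressed by acyclic networks over that library.

**Definition 5 (Histories):** A **type** is a finite ordered tree labeled by mechanisms, in which a node labeled by a $k$-ary mechanism has $k$ subtrees. A **history** of type $t$ gives each node a value that its mechanism allows on the values immediately below it. We address nodes by strings of indices, write $h|u$ for the subhistory at node $u$, and write $\mathrm{val}(h)$ for the value at the root.

The language $\mathcal H_d$ has as its domain the disjoint union of the sets $H_t$ of histories of type $t$, over all types of depth at most $d$. Its relations are:

- each set $H_t$;
- each relation $E_{t,i}=\{(h,h|i):h\in H_t\}$;
- for each goal relation $T$ and types $t_1,\dots,t_k$, the set of tuples in $H_{t_1}\times\dots\times H_{t_k}$ whose root values form a tuple of $T$.

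Every relation fixes the type of each coordinate. The values of a polymorphism on arguments of mixed types are therefore unconstrained.

Let $r\geq2$ bound the number of arguments, outputs included, of all constraints in $\Gamma$.

**Lemma 1:** Fix $d$. An instance $I$ of CSP($\mathcal H_d$) with $n$ variables can, in polynomial time, either be recognized as unsolvable or be converted into an equisatisfiable network of depth at most $d$ with $O(n)$ variables. If $I$ has a $k$-strategy with $k\ge2r$, then it is converted, and the network has a $k$-strategy.

**Proof:** Discard variables that occur in no constraint. If the constraints give a variable two types, $I$ has neither a solution nor a $2r$-strategy.

Otherwise form all pairs $(x,u)$, where $x$ is a variable and $u$ is a node of its type. Let $\sim$ be the equivalence generated by

$$(x,iu)\sim(y,u)\quad\text{for each constraint }E_{t,i}(x,y)\text{ and each node }u\text{ of the type of }y.$$

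Equivalent pairs carry the same subtree, and they remain equivalent when the same index is appended to both. We may therefore take the classes as network variables, giving the class of $(x,u)$ the mechanism at $u$ and the parents $(x,u1),(x,u2),\dots$. Subtrees become shallower on passing to parents, so the network is acyclic, of depth at most $d$. Place each goal on the roots of the variables it constrains. A solution of this network is precisely a choice of histories that satisfies $I$.

Now let a $k$-strategy for $I$ be given. If a member $s$ is defined on $x$ and $y$, and $(x,u)\sim(y,u')$, then the value of $s(x)$ at $u$ equals the value of $s(y)$ at $u'$. This follows by induction on the chain that joins the two pairs: restrict $s$ to $\{x,y\}$ and extend it to the variable preceding $y$ in the chain.

Fix a representative of each class, and read assignments to network variables from members of the strategy at these representatives. The restriction and extension properties are inherited. Each network constraint comes from at most $r$ variables of $I$. To verify it, restrict $s$ to the variables that represent its scope, extend to those at most $r$ variables, and apply the preceding paragraph. □

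The next lemma shows that the properties we need stabilize at the depth

$$d_0=3|A|^7+1.$$

**Lemma 2:**

(a) If $\Gamma$ satisfies W (respectively O), then so does $\mathcal H_d$ for every $d$.

(b) If $\mathcal H_{d_0}$ satisfies W (respectively O), then so does $\Gamma$.

(c) If every $\mathcal H_d$ has a cyclic polymorphism of arity $p$, then $\Gamma$ has a simulation of arity $p$ that is invariant under cyclic shift.

**Proof:** (a) Consider operations $f$ that take histories of a common type to a history of that type. Say that $f$ is *guided* by $F$ if

$$f(h^1,\dots,h^m)|i=f(h^1|i,\dots,h^m|i),\qquad \mathrm{val}\,f(h^1,\dots,h^m)\in F(\mathrm{val}\,h^1,\dots,\mathrm{val}\,h^m).$$

By property (ii), such an operation is a polymorphism once all mixed tuples are sent to one fixed element. By property (i), it can be built by induction on the type: the first equation determines the subhistories, and (i) supplies a root value.

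Build $f_2$ in this way, guided by $F_2$. In building $f_m$, assign $f_2(h,h')$ to every tuple obtained from a pattern by putting $x=h$ and $y=h'$, and use (i) on the other tuples. This is unambiguous, because distinct patterns induce distinct partitions of the positions. The subhistories of such a tuple follow the same pattern, so the first equation holds. The second requirement follows from (1).

(b) For each of the at most three polymorphisms $f$ involved, define $F^{(j)}(b^1,\dots,b^m)$ to be the set of all values $\mathrm{val}\,f(h^1,\dots,h^m)$, where the $h^l$ have a common type of depth at most $j$ and $\mathrm{val}\,h^l=b^l$. Viewed as subsets of $A^{m+1}$, these maps start from $F^{(0)}=\emptyset$ and increase with $j$. Hence there is $j<d_0$ at which $F^{(j)}=F^{(j+1)}$ for all of them. We claim that each $F=F^{(j)}$ is a simulation.

Let $a$ be a blend of $a^1,\dots,a^m$. For each coordinate $i$, choose histories $h_i^1,\dots,h_i^m$, of a type $t_i$ of depth at most $j$, that witness $a_i\in F(a_i^1,\dots,a_i^m)$. If all $a^l$ lie in a goal relation, so does $a$, because $f$ preserves the corresponding relation on histories.

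If $b^l\in M(a^l)$, place $b^l$ above $h_1^l,\dots,h_k^l$. This gives histories $h^l$ of the type $M(t_1,\dots,t_k)$, whose depth is at most $j+1$. The immediate subhistories of $f(h^1,\dots,h^m)$ have root values $a_1,\dots,a_k$. Its own root value therefore lies in $M(a)\cap F^{(j+1)}(b^1,\dots,b^m)$, which proves (i).

Finally, a witness for a value of $F_2(x,y)$, repeated according to $\pi$, is a witness for the same value of $F_m(\pi)$. This gives (1).

(c) Apply the same construction with $d=|A|^{p+1}+1$. The resulting map inherits invariance under cyclic shift. □

Part (c) needs one arity that works at all depths, whereas Fact 1 offers only primes that grow with the number of histories. The remedy is that a history is built by successive choices, each among at most $|A|$ values. The following argument adapts the method by which Barto et al. [2009] lift cyclic terms through congruences.

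**Lemma 3:** If $\Gamma$ satisfies W or O, it has a cyclically invariant simulation of every prime arity $p>|A|$.

**Proof:** By Lemma 2(c), it suffices to find a cyclic polymorphism of arity $p$ for each $\mathcal H_d$. Let $C$ be the algebra of $\mathcal H_d$, and put $C_t=C\cap H_t$. The retraction onto $C$ preserves the relations $E_{t,i}$, so $C$ is closed under taking subhistories. Term operations commute with taking subhistories. By Lemma 2(a), $C$ satisfies W or O.

The members of $C_t$ with prescribed immediate subhistories form a subalgebra, by idempotence. Call it a *fiber*. It has at most $|A|$ elements, so by Fact 1 some $p$-ary term is cyclic on it. Let $\sigma$ denote the cyclic shift of $p$-tuples.

*Claim: every nonempty $\sigma$-invariant subalgebra $S$ of $C_t^p$ contains a constant tuple.*

We may take $S$ minimal. We show, from the leaves upward, that for each node $u$ all entries of all members of $S$ have the same subhistory at $u$. If this holds immediately below $u$, the subhistories at $u$ lie in one fiber. Take a term $c$ that is cyclic on this fiber, and any $s\in S$. All entries of $c(s,\sigma s,\dots,\sigma^{p-1}s)\in S$ then have the same subhistory $h$ at $u$. The members of $S$ whose entries all have $h$ at $u$ form a nonempty $\sigma$-invariant subalgebra, which must be $S$. At the root we obtain the claim.

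For a $p$-ary term $f$, let $Z(f)$ be the set of tuples in $\bigcup_tC_t^p$ on whose shifts $f$ is constant. Choose $f$ with $Z(f)$ largest, and suppose $z\in C_t^p\setminus Z(f)$. Put $y=(f(z),f(\sigma z),\dots,f(\sigma^{p-1}z))$. By the claim, the subalgebra generated by the shifts of $y$ contains a constant tuple. Equivalently, some $p$-ary term $g$ is constant on those shifts. Then

$$f'(x)=g\bigl(f(x),f(\sigma x),\dots,f(\sigma^{p-1}x)\bigr)$$

has $Z(f')\supseteq Z(f)\cup\{z\}$, a contradiction. Thus $f$ is cyclic on every $C_t$. Compose it with the retraction and make it constant on mixed tuples. □

## 4. Finding Plans by Local Consistency

**Task 2:** Given a library that satisfies W or O, solve its networks at every depth.

Histories are of no direct use here, since their number grows too quickly with the depth. We use instead a variant of the power structure of Feder and Vardi [1998], in which support is demanded only from inputs to outputs.

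**Definition 6 (Set Language):** The language $\Gamma^\sharp$ has as its domain all subsets of $A$. Its relations are inclusion and, for each mechanism $M$ and goal relation $T$,

$$M^\sharp=\{(S_1,\dots,S_k,S): M(a)\cap S\neq\emptyset\text{ for all }a\in S_1\times\dots\times S_k\},$$

$$T^\sharp=\{(S_1,\dots,S_k): S_1\times\dots\times S_k\subseteq T\}.$$

For a network $N$, let $N^\sharp$ be the instance obtained by replacing each relation with its set version.

**plan-by-sets ($N$):**

1. Find a solution $(S_X)$ of $N^\sharp$. If there is none, return failure.
2. Visit the variables in an order that places parents first.
3. Give each $X$ any value in $S_X$ that its mechanism allows.

**Lemma 4:** $N$ has a solution if and only if $N^\sharp$ has one. If $N$ passes the singleton test, so does $N^\sharp$. For every simulation $F$, the operation

$$F^\sharp(S^1,\dots,S^m)=\bigcup\{F(a^1,\dots,a^m):a^j\in S^j\}$$

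is a polymorphism of $\Gamma^\sharp$.

**Proof:** Step 3 always has a value available, by the definition of $M^\sharp$, and the resulting assignment meets the goals, by the definition of $T^\sharp$. In the other direction, the map $a\mapsto\{a\}$ sends each relation into its set version. It therefore carries solutions to solutions, and arc consistent sets to arc consistent sets.

The operation $F^\sharp$ preserves inclusion, and it preserves $T^\sharp$ by (ii). Let $(S_1^j,\dots,S_k^j,S^j)\in M^\sharp$ for each $j$, and let $a_i\in F^\sharp(S_i^1,\dots,S_i^m)$ for each $i$. Then $a$ is a blend of some tuples $a^j\in\prod_iS_i^j$. Choose $b^j\in M(a^j)\cap S^j$. By (i), $M(a)$ meets $F^\sharp(S^1,\dots,S^m)$. □

Cyclic invariance passes from $F$ to $F^\sharp$. Condition W passes only as a system of inclusions, while Fact 4 requires identities. We close this gap with a minimal-image argument of the kind used by Hobby and McKenzie [1988].

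**Lemma 5:** If $\Gamma$ satisfies W, then the language $\Gamma^\sharp$ satisfies W.

**Proof:** We use the following observation twice. It is proved by summing cardinalities.

(∗) If $\alpha$ and $\beta$ are permutations of a finite family of finite sets, and $\alpha(S)\subseteq\beta(S)$ for all $S$, then $\alpha=\beta$.

Let $C$ be the algebra of $\Gamma^\sharp$. Since inclusion belongs to the language, the retraction onto $C$ and all polymorphisms of the core are monotone. Restrict $F_2^\sharp,F_3^\sharp,F_4^\sharp$ to $C$ and follow them by the retraction. The resulting operations satisfy

$$f_2(x,y)\subseteq f_m(\pi)\qquad(x,y\in C,\ m=3,4).\tag{2}$$

The three maps $x\mapsto f_m(x,\dots,x)$ are automorphisms of the core, and they coincide by (2) and (∗). Composing with their inverse, we may assume that the $f_m$ are idempotent and still satisfy (2).

Suppose $C$ fails W, and let $B/\theta$ be a section given by Fact 3. By Lemmas 3 and 4, $C$ has a cyclic term. Such a term cannot act as a projection on two elements, so the section is affine. Let $\mu$ be a term that acts on it as $x-y+z$.

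*Claim: if $P,Q\in B$ and $P\subseteq Q$, then $P$ and $Q$ are $\theta$-equivalent.*

Consider the maps $B\to B$ that are obtained from terms by fixing all arguments but one in $B$, and that induce a translation on $B/\theta$. They are monotone and form a finite monoid. Choose a member whose image is smallest. Passing to a power, we get a member $e$ with $e\circ e=e$ whose image $U$ is also smallest. It induces the zero translation. Put

$$\alpha(x)=e(\mu(x,P,P)),\qquad\beta(x)=e(\mu(x,P,Q)).$$

Both $\alpha\circ e$ and $\beta\circ e$ belong to the monoid and have images inside $U$. By minimality, $\alpha$ and $\beta$ permute $U$. Monotonicity gives $\alpha(x)\subseteq\beta(x)$, so they agree on $U$ by (∗). Modulo $\theta$ this reads $x=x-P+Q$, which proves the claim.

By the claim, the inclusions (2) become identities on $B/\theta$. Let $\rho$ be the coefficient of $y$ in $f_2(x,y)$. Setting $x=0$ shows that every coefficient of $f_3$ and $f_4$ equals $\rho$. Idempotence gives $3\rho=1=4\rho$, which is impossible in a nontrivial group. □

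We can now state the main result. By the *direct encoding* of a network we mean the usual clauses on the propositions "$X=a$": each variable has exactly one value, and no constraint receives a forbidden tuple.

**Theorem 1 (Consistency Gap):** Let $\Gamma$ be a finite library over a finite domain $A$.

(a) If $\Gamma$ satisfies W, an acyclic network over $\Gamma$ has a solution if and only if it passes the singleton test.

(b) Otherwise there is $\delta>0$ such that, for infinitely many $n$, some unsolvable acyclic network with $n$ variables and depth at most $3|A|^7+1$ has a $\lfloor\delta n\rfloor$-strategy. Resolution refutations of the direct encodings of these networks have size $2^{\Omega(n)}$.

**Proof:** (a) If $N$ passes the test, so does $N^\sharp$. By Lemma 5 and Fact 4, $N^\sharp$ has a solution. By Lemma 4, so does $N$.

(b) By Lemma 2(b), $\mathcal H_{d_0}$ fails W. Convert the instances of Fact 4 by Lemma 1. The number of variables grows by at most a constant factor. It also tends to infinity, since an unsolvable network with a $k$-strategy has more than $k$ variables.

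A $k$-strategy excludes resolution refutations of width less than $k$ [Atserias and Dalmau, 2008]. Indeed, by induction on such a derivation, every clause is satisfied by each member of the strategy that covers its variables. Ben-Sasson and Wigderson [2001] proved that clauses of width $w_0$ on $v$ propositions that need refutation width $w$ need size $\exp(\Omega((w-w_0)^2/v))$. Here $w_0$ is constant, $v=|A|n$ and $w\ge\lfloor\delta n\rfloor$. □

The test in (a) runs on the original network and requires no knowledge of the simulations. If all singletons are goal relations, it also decides whether any partial assignment extends to a solution. Used as a lookahead, it then makes search backtrack-free along *every* ordering of the variables.

The same lemmas locate the boundary of polynomial time.

**Theorem 2:** If a finite library $\Gamma$ satisfies O, then PLAN($\Gamma$) is in P. Otherwise it is NP-complete, even on networks of depth at most $3|A|^7+1$.

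**Proof:** If O holds, Lemmas 3 and 4 give $\Gamma^\sharp$ a cyclic polymorphism, so Fact 2 decides $N^\sharp$ in polynomial time. If O fails, it fails for $\mathcal H_{d_0}$ by Lemma 2(b). Then CSP($\mathcal H_{d_0}$) is NP-complete, and Lemma 1 reduces it to PLAN($\Gamma$). □

**Corollary:** For every finite algebra with finitely many basic operations, each of the following problems is in P or is NP-complete:

1. solving a system of equations with constant right-hand sides;
2. deciding whether all outputs of a circuit, with constants allowed, can be made equal (the problem MCSAT of [Idziak and Krzaczkowski, 2018]).

**Proof:** Take as mechanisms the operations, the constants and the free input. For the first problem, take all singletons as goals. Circuits of bounded depth unfold into terms of bounded size, so hardness also holds for equations written as terms.

For the second, let $\Gamma_c$ have the single goal relation $\{c\}$. MCSAT is the disjunction of the problems PLAN($\Gamma_c$). Each of these reduces to MCSAT by adding the constant $c$ as one more output. □

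## 5. Admitting Feedback

We now allow cycles, including a variable that is its own parent, while retaining one mechanism per variable. A network may then be inconsistent even without goals.

**Task 3:** Given a network with feedback and no goals, decide whether it has a solution.

We show that such networks can recognize grids. Grids were used to rule out dichotomies by Feder and Vardi [1998] and, for functional roles in description logics, by Lutz and Wolter [2012], whose approach we follow. Feedback lets a variable test whether a short walk through its ancestors returns to itself, and a bounded number of colors exposes all failures of such tests at once.

**Definition 7 (Tile Systems and Rectangles):** A **kind** consists of a letter from a finite alphabet and a set of **marks** among the directions $l,r,d,u$. The marks name the sides of a grid on which a cell lies. A **tile system** is a finite set of tiles with a rule stating which tiles a cell may carry, given its kind and the tiles of its neighbors in unmarked directions.

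Suppose each variable $v$ has a kind and five parents $s(v),l(v),r(v),d(v),u(v)$. Write $\bar\alpha$ for the direction opposite to $\alpha$. Call $v$ **regular** if:

(R1) $s(v)=v$.

(R2) If $v$ lacks the mark $\alpha$, then $\alpha(v)$ lacks the mark $\bar\alpha$, $\bar\alpha(\alpha(v))=v$, and $v$ and $\alpha(v)$ have the same marks perpendicular to $\alpha$.

(R3) If $v$ lacks the marks $u$ and $l$, then $r(d(l(u(v))))=v$.

A **rectangle** is a rectangular array of distinct regular variables whose marks indicate exactly the sides of the array, and whose parents in unmarked directions are their neighbors in the array.

Rectangles are connected and closed under unmarked steps, so distinct rectangles are disjoint. They can be listed in polynomial time by following parents from each possible corner.

**Lemma 6:** From a tile system one can construct a library without goals, with one five-input mechanism for each kind, such that a network is consistent if and only if all its rectangles can be tiled. Moreover, no inconsistent network with $n$ variables has a $\lceil6\sqrt n\rceil$-strategy.

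**Proof:** A value consists of a *view*, two *flags* and a tile. The view records a kind and one of 13 colors for every word of length at most four in $s,l,r,d,u$. A view *looks regular* if it satisfies (R1)–(R3), with equality of variables replaced by equality of colors. Given five input values, call an output *proper* if it obeys four rules.

1. At the empty word, its view records the kind of the mechanism and any color. At a word $\alpha\omega$, it copies what input $\alpha$ records at $\omega$.
2. Its first flag is up if its view looks regular and, for each unmarked $\alpha\in\{l,d\}$, the first flag of input $\alpha$ is up.
3. Its second flag is up if its first flag is up and, for each unmarked $\alpha\in\{r,u\}$, the second flag of input $\alpha$ is up.
4. If its second flag is up, its tile obeys the tile system.

The mechanism allows the proper outputs. If there are none, it allows every value different from input $s$. Thus it accepts all inputs.

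*Suppose the network has a solution.* In a rectangle $s(v)=v$, so every output there is proper. Views are then truthful along walks inside the rectangle, and all of them look regular. Rule 2 raises all first flags, starting from the lower left corner. Rule 3 raises all second flags, starting from the upper right corner. Rule 4 gives a tiling.

*Suppose all rectangles can be tiled.* Conditions (R1)–(R3) mention six walks from $v$. Join $v$ to each of their endpoints that differs from $v$. Each variable contributes at most six edges, so every subgraph has a vertex of degree at most 12, and the graph has a proper coloring with 13 colors. Give each variable its true view under this coloring. A view now looks regular exactly when its variable is regular. Starting with all flags down, raise only those forced by rules 2 and 3. We claim that every variable whose second flag is up lies in a rectangle. Granting this, tile the rectangles and choose the other tiles arbitrarily. All outputs are then proper.

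To prove the claim, follow unmarked $r$- and $u$-steps from such a variable. Each step reaches a variable whose second flag was raised earlier, so we arrive at a variable $z$ with both flags up and the marks $r$ and $u$. By (R2) the steps can be retraced. It suffices, therefore, to show that the variables reached from $z$ by unmarked $l$- and $d$-steps form a rectangle.

These variables have their first flags up, so they are regular, and every such sequence of steps terminates. Let $v$ be one of them that lacks the marks $l$ and $d$. Applying (R3) at $d(v)$ gives $r(d(l(v)))=d(v)$. Applying (R2) at $d(l(v))$ then gives $d(l(v))=l(d(v))$. So the two steps commute.

Let $a$ and $b$ be the numbers of $l$-steps and of $d$-steps available from $z$. By commutation and (R2), the variables $z_{ij}=l^id^j(z)$, for $0\le i\le a$ and $0\le j\le b$, have the marks and neighbors of an array. They are distinct, because $i$ and $j$ are the numbers of $r$-steps and $u$-steps available from $z_{ij}$. This proves the claim.

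*Finally, suppose a $\lceil6\sqrt n\rceil$-strategy exists.* Cut a rectangle into parallel lines of at most $\sqrt n$ cells. The constraints of one line involve at most $6\sqrt n$ variables. Move from line to line by restricting and extending members of the strategy. Each cell keeps one value while its own line and the adjacent lines are treated. We obtain values that satisfy each constraint of the rectangle for some values of its inputs in marked directions. Our derivation of a tiling from a solution did not use those inputs. Hence every rectangle can be tiled, and the network is consistent. □

**Theorem 3:** For networks with feedback and no goals, over finite libraries of possibly nonfunctional mechanisms, the following hold.

(a) There is a library for which no inconsistent network with $n$ variables has a $\lceil6\sqrt n\rceil$-strategy, while for each $m\geq2$ some inconsistent network with $m^2$ variables has an $(m-1)$-strategy.

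(b) Every language $L$ in NP is polynomial-time Turing equivalent to the consistency problem of some library.

(c) No algorithm distinguishes libraries all of whose networks are consistent from libraries whose consistency problem is NP-complete.

**Proof:** (a) We use the parity constraints of Tseitin [1968]. A tile puts a bit on each side of its cell. The bit is 0 on marked sides and agrees with the neighbor on the others. The four bits have odd sum in the lower left cell and even sum elsewhere. No rectangle can be tiled, since each inner side is counted twice. The upper bound is given by Lemma 6.

For the lower bound, take an $m\times m$ rectangle whose parents in marked directions are self-loops. Fix true views and raise all flags. If a set $K$ of fewer than $m$ cells is removed, the untouched rows and columns lie in one component, which we call *large*. Admit on $K$ the tiles given by any labeling of the inner sides that violates parity at exactly one cell, lying in the large component. Flipping the bits along a path in the large component moves the violation without changing the tiles on $K$. Large components shrink as $K$ grows. This family is therefore closed under restriction and has the extension property.

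(b) Let $q\ge1$ be a polynomial that bounds the running time of a nondeterministic machine for $L\subseteq\{0,1\}^*$. Let $L'$ contain all strings over $\{0,1,\#\}$ except those of the form $w\#^{q(|w|)}$ with $w\notin L$. Some nondeterministic machine accepts $L'$ without leaving the cells of its input. Using a clock, we may assume that it halts on all branches after exactly $T(m)$ steps on inputs of length $m$, where $T$ is polynomially bounded and computable in polynomial time.

Encode its steps by rows of tiles in the standard way. The letters of the bottom row give the input, no tile permits rejection, and an accepting configuration repeats. A rectangle of height $h$ whose bottom row spells $y$ can then be tiled exactly when $h<T(|y|)$ or $y\in L'$.

Apply Lemma 6. To decide whether $w\in L$, build the rectangle with bottom row $y=w\#^{q(|w|)}$ and height $T(|y|)$. To decide a network, list its rectangles and make at most one query to $L$ for each.

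(c) Given a Turing machine $Q$, let $L$ contain every string $w$, except those for which $Q$ halts on the empty input within $|w|$ steps and $w\notin\mathrm{SAT}$. The library in (b) is computable from $Q$. If $Q$ never halts, every rectangle can be tiled. If $Q$ halts, $L$ differs from SAT on finitely many strings, and the first reduction in (b) shows that consistency is NP-complete. □

By the theorem of Ladner [1975], part (b) implies that, unless P = NP, some library has a consistency problem that is neither in P nor NP-complete.

## 6. Conclusions

This paper classifies the finite libraries of causal mechanisms by the effort needed to reason against their direction in acyclic networks. Under condition W, singleton arc consistency settles every planning and diagnosis problem. Without W, no sublinear level of consistency suffices, and every method whose refutations translate efficiently into resolution needs exponential time in the worst case. Among these libraries, the ones that satisfy O are still solvable in polynomial time, and the rest are NP-complete.

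Two consequences bear on causal modeling. First, long causal chains never decide which class a library belongs to. If hard networks exist at all, they exist at a depth polynomial in the size of the domain, and they can be ruled out by a certificate polynomial in the size of the library. Second, the assembly rules of Dechter and Pearl must be taken together. The consistency gap holds when both acyclicity and unique outputs are imposed, and it holds when neither is, but it fails under unique outputs alone. Our construction for feedback relies on each mechanism making a private choice, and we leave open the case of feedback among functional gates over larger domains.
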